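# A short proof of the super-optimal rate in non-parametric regression for functional valued processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chesneau and Maillot (2013) showed that a kernel regression estimator attains the mean-square rate $1/T$ for a class of continuous time processes whose regressor lives in a semi-metric space. We derive their theorem from one pathwise inequality and one second moment, without computing the bias or the variance of the numerator. The resulting bound is explicit and covers a wider range of bandwidths.

**Keywords:** Kernel regression; Continuous time processes; Functional data; Parametric rate.

## 1 Introduction

It has been known since Castellana and Leadbetter (1986) that kernel estimators can converge at the parametric rate when a process with irregular paths is observed in continuous time. Bosq (1997) obtained this rate for regression on an $\mathbb R^d$-valued process. Chesneau and Maillot (2013) extended it to semi-metric spaces, where conditions on small balls replace conditions on densities. Later work in the functional setting includes parametric rates in probability (Maillot and Chesneau (2021)) and ergodic processes with missing responses (Chaouch and Laïb (2021)).

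The difficulty in mean square is that the estimator is a ratio. Chesneau and Maillot (2013) bound the bias of the numerator and the variances of the numerator and the denominator. Most of their proof goes into the variance of the numerator: a covariance is expanded around the value to be estimated, and three groups of terms are bounded in turn. We remove this step. The variation of the regression function is bounded path by path, before any expectation is taken, so it never enters a covariance. What remains is a single second moment, which can be read directly from the assumptions.

The tools are classical. Our treatment of the ratio is a one-sided form of the first step in the expansion of Collomb (1977) (see Doukhan and Lang (2009)). That step also appears in Chesneau and Maillot (2013), from whom we take the final conditioning on the path of the regressor. Separating the noise from the local variation of the regression function is standard for independent data (see, *e.g.*, Györfi *et al.* (2002), Chapter 5). No result of these works is assumed.

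Section 2 sets out the model and Section 3 states the theorem. Section 4 contains two examples, which are not needed for the proof given in Section 5.

## 2 Problem and assumptions

Let $(\mathcal H,d)$ be a semi-metric vector space, $\mathcal C$ a compact subset of $\mathcal H$ and $\Psi:\mathbb R\to\mathbb R$ a Borel function. We observe on $[0,T]$ a measurable process $\{X_t,Y_t\}_{t\ge0}$ with values in $\mathcal H\times\mathbb R$, such that all the pairs $(X_t,Y_t)$ have the same law. The function to be estimated on $\mathcal C$ is a fixed version of
$$r(x):=\mathbb E(\Psi(Y_0)\mid X_0=x).\tag{1}$$
We write $\varepsilon_t:=\Psi(Y_t)-r(X_t)$ and $\mathcal B(x,h):=\{y\in\mathcal H;\ d(x,y)\le h\}$, and we denote by $\mathcal T_T$ the completed sigma-algebra generated by $\{X_t,\ t\in[0,T]\}$.

The assumptions are those of Chesneau and Maillot (2013). All the constants in them are positive, and neither the constants nor the functions $\phi,g_0,g_1$ depend on $x\in\mathcal C$.

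**(H1)** For $u,v\in\mathcal B(x,c_1)$,
$$|r(u)-r(v)|\le C\,d(u,v)^\eta .$$

**(H2)** (i) For $0<h\le c_2$,
$$0<\beta_1\phi(h)\le \mathbb P(X_0\in\mathcal B(x,h))\le\beta_2\phi(h).$$

(ii) For $0<h\le c_3$ and $s>t\ge0$,
$$\left|\mathbb P\big((X_t,X_s)\in\mathcal B(x,h)^2\big)-\mathbb P\big(X_t\in\mathcal B(x,h)\big)^2\right|\le g_0(s-t)\,\phi(h)^2,$$
where $g_0$ is integrable on $(0,\infty)$.

**(H3)** For $s,t\ge0$,
$$\max\big\{|\mathbb E(\varepsilon_s\mid X_s,X_t)|,\ |\mathbb E(\varepsilon_s\varepsilon_t\mid X_s,X_t)|\big\}\le g_1(|s-t|),$$
where $g_1$ is bounded and integrable on $[0,\infty)$.

**(H4)** For $T>0$ and $t\in[0,T]$,
$$\mathbb E(\Psi(Y_t)^2\mid\mathcal T_T)\le R .$$

**Comments:** Our proof uses neither the upper bound in (H2)-(i) nor the bound on $\mathbb E(\varepsilon_s\mid X_s,X_t)$ in (H3). By (H4), we have $\mathbb E(\varepsilon_t^2)\le\mathbb E(\Psi(Y_t)^2)\le R$, which justifies each use of Fubini's theorem below. The definition of $\mathcal B(x,h)$ in Chesneau and Maillot (2013) is printed with $y\in\mathcal C$, but their proof identifies the ball with the window of the kernel, as we do. Section 4 shows that this reading is necessary.

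## 3 Estimator and result

For a bandwidth $h_T>0$, put $\Delta_t:=\mathbb I\{X_t\in\mathcal B(x,h_T)\}$. The estimator is
$$\hat r_T(x):=\begin{cases}\dfrac{\int_0^T\Psi(Y_t)\Delta_t\,dt}{\int_0^T\Delta_t\,dt}&\text{if }\int_0^T\Delta_t\,dt\neq0,\\[3mm] \dfrac1T\displaystyle\int_0^T\Psi(Y_t)\,dt&\text{otherwise.}\end{cases}\tag{2}$$

The dependence of the process enters the bound only through
$$g:=g_1+\beta_1^{-2}g_0\,(1+g_1),\qquad G:=\int_0^\infty g(u)\,du .$$
The constant $G$ is finite because $g_0$ and $g_1$ are integrable and $g_1$ is bounded.

**Theorem 3.1** *Under (H1)-(H4), for every $x\in\mathcal C$, $T>0$ and $0<h_T\le\min(c_1,c_2,c_3)$,*
$$\mathbb E\big(\hat r_T(x)-r(x)\big)^2\le 3C^2h_T^{2\eta}+\frac{6G\,\big(1+2R+2r(x)^2\big)}{T}.\tag{3}$$
*In particular, if $h_T=\mathcal O(T^{-1/(2\eta)})$, then*
$$\mathbb E\big(\hat r_T(x)-r(x)\big)^2=\mathcal O\Big(\frac1T\Big).\tag{4}$$

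Theorem 3.1 of Chesneau and Maillot (2013) is (4) under the stronger condition $h_T=\mathcal O(T^{-1/\eta})$. (The minus sign is missing from their statement; their proof uses $h_T^\eta=\mathcal O(1/T)$.) By (H1), $r$ is continuous and hence bounded on the compact set $\mathcal C$, so (4) holds uniformly in $x\in\mathcal C$.

## 4 Examples

In both examples, $\mathcal H=\mathbb R$, $\mathcal C=\{0\}$, $\Psi(y)=y$, $r(0)=0$ and $Y_t=r(X_t)\in[0,1]$. Thus (H4) holds, and so does (H3) with $g_1=0$.

*The range of bandwidths cannot be enlarged in general.* Take $r(u)=|u|^\eta$ with $0<\eta\le1$, so that (H1) holds. Let $X_t$ be the fractional part of $U+W_t$, where $W$ is a Wiener process and $U$ is an independent uniform variable on $[0,1)$. The pair $(X_t,X_{t+u})$ has density $\sum_{k\in\mathbb Z}e^{-2\pi^2k^2u}e^{2\pi ik(z-y)}$ at $(y,z)\in[0,1)^2$. Hence (H2) holds for $h\le1$ with $\phi(h)=h$, $\beta_1=\beta_2=1$ and $g_0(u)=2\sum_{k\ge1}e^{-2\pi^2k^2u}$, which gives $G=1/6$.

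Let $D:=(Th_T)^{-1}\int_0^T\Delta_t\,dt$. We have $\mathbb E(D\,\hat r_T(0))=h_T^\eta/(1+\eta)$, while $\mathbb E(D^2)\le1+1/(3T)$ by Lemma 5.2 below. By the Cauchy-Schwarz inequality,
$$\mathbb E\big(\hat r_T(0)^2\big)\ge\frac{h_T^{2\eta}}{(1+\eta)^2\,\big(1+1/(3T)\big)} .$$
So here (4) forces $h_T=\mathcal O(T^{-1/(2\eta)})$.

*The balls must be taken in $\mathcal H$.* Take $r(u)=\mathbb I\{u>0\}$ and $X_t=\max(V_{\lfloor t\rfloor},0)$, where the $V_n$ are independent and uniform on $[-1,1]$. Balls taken in $\mathcal C$ would all equal $\{0\}$, so (H1) and (H2) would hold with $\eta=4$, $\phi=1$ and $g_0=\mathbb I_{(0,1)}$. However,
$$\hat r_T(0)\ge \frac1T\int_0^T\mathbb I\{0<X_t\le h_T\}\,dt,$$
and the right-hand side has mean $h_T/2$ when $h_T\le 1$. With $h_T=T^{-1/\eta}$, the mean-square error is therefore at least $1/(4\sqrt T)$.

## 5 Proofs

### 5.1 Intermediary results

Fix $x$, $T$ and $h_T$ as in Theorem 3.1. Let $\delta:=\hat r_T(x)-r(x)$ be the error, and set
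$$w_t:=\frac{\Delta_t}{\mathbb E(\Delta_0)},\qquad D:=\frac1T\int_0^Tw_t\,dt,\qquad N:=\frac1T\int_0^Tw_t\,\varepsilon_t\,dt .$$
Thus $\mathbb E(w_t)=\mathbb E(D)=1$.

Lemma 5.1 bounds the error along each path in terms of $N$ and $1-D$.

**Lemma 5.1** *Almost surely,*
$$|\delta|\le Ch_T^\eta+|N|+|1-D|\,|\delta| .$$

Lemma 5.2 controls these two quantities together.

**Lemma 5.2** *We have*
$$\mathbb E\big(N^2+(1-D)^2\big)\le\frac{2G}{T}.$$

### 5.2 Proofs of the intermediary results

**Proof of Lemma 5.1** By (2),
$$D\delta=N+\frac1T\int_0^Tw_t\big(r(X_t)-r(x)\big)\,dt ,$$
where both sides vanish if $D=0$. Since $w_t=0$ unless $X_t\in\mathcal B(x,h_T)$, (H1) gives
$$D|\delta|\le|N|+Ch_T^\eta D .$$
If $D\ge1$, divide by $D$. If $D<1$, add $(1-D)|\delta|$ to both sides. $\square$

**Proof of Lemma 5.2** For $s\ne t$, (H2) gives $\mathbb E(w_sw_t)\le1+\beta_1^{-2}g_0(|s-t|)$. As $w_sw_t$ is a non-negative function of $(X_s,X_t)$, conditioning on this pair and using (H3), we get
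$$\mathbb E\big(w_sw_t(1+\varepsilon_s\varepsilon_t)\big)\le\big(1+g_1(|s-t|)\big)\,\mathbb E(w_sw_t)\le1+g(|s-t|).$$
Integrating over $[0,T]^2$,
$$\mathbb E(D^2+N^2)\le1+\frac1{T^2}\int_0^T\!\!\int_0^Tg(|s-t|)\,ds\,dt\le1+\frac{2G}T .$$
The lemma follows, since $\mathbb E\big((1-D)^2\big)=\mathbb E(D^2)-1$. $\square$

**Proof of Theorem 3.1** Set $Z_t:=w_t/(TD)$ if $D>0$ and $Z_t:=1/T$ otherwise. These weights are non-negative, integrate to $1$ over $[0,T]$ and satisfy $\hat r_T(x)=\int_0^TZ_t\Psi(Y_t)\,dt$. Both $D$ and $Z_t$ are $\mathcal T_T$-measurable. (Indeed, $D-\mathbb E(D\mid\mathcal T_T)$ is orthogonal to every $w_t$, hence to $D$, and so vanishes almost surely.) By Jensen's inequality and then (H4),
$$\mathbb E\big((1-D)^2\,\hat r_T(x)^2\big)\le\int_0^T\mathbb E\big((1-D)^2Z_t\Psi(Y_t)^2\big)\,dt\le R\,\mathbb E\big((1-D)^2\big).\tag{5}$$

Squaring the inequality of Lemma 5.1, and using $\delta^2\le2\hat r_T(x)^2+2r(x)^2$ together with (5), we obtain
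$$\begin{aligned}\mathbb E(\delta^2)&\le3C^2h_T^{2\eta}+3\,\mathbb E(N^2)+3\,\mathbb E\big((1-D)^2\delta^2\big)\\&\le3C^2h_T^{2\eta}+3\big(1+2R+2r(x)^2\big)\,\mathbb E\big(N^2+(1-D)^2\big).\end{aligned}$$
Lemma 5.2 now gives (3). If $h_T=\mathcal O(T^{-1/(2\eta)})$, then (3) applies for all large $T$ and yields (4). $\square$

## References

- Bosq, D. (1997). Parametric rates of nonparametric estimators and predictors for continuous time processes. *Ann. Statist.*, **25**(3), 982–1000.
- Castellana, J. V. and Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes. *Stochastic Process. Appl.*, **21**(2), 179–193.
- Chaouch, M. and Laïb, N. (2021). Generalized regression operator estimation for continuous time functional data processes with missing at random response. Preprint, arXiv:2106.09769.
- Chesneau, C. and Maillot, B. (2013). Super-optimal rate of convergence in non-parametric estimation for functional valued processes. Preprint, hal-00850123.
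- Collomb, G. (1977). Quelques propriétés de la méthode du noyau pour l'estimation non paramétrique de la régression en un point fixé. *C. R. Acad. Sci. Paris*, **285**, 289–292.
- Doukhan, P. and Lang, G. (2009). Evaluation for moments of a ratio with application to regression estimation. *Bernoulli*, **15**(4), 1259–1286.
- Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A distribution-free theory of nonparametric regression*. Springer Series in Statistics. Springer, New York.
- Maillot, B. and Chesneau, C. (2021). Generalized regression estimation for continuous time processes with values in functional spaces. *Comment. Math. Univ. Carolin.*, **62**(4), 461–481.
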